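# Sampling from a Spatially Coupled $p$-Spin Glass in Total Variation Distance up to the Static Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Ising mixed $p$-spin glass without external field on an open chain of $L$ blocks of $n$ spins, with interactions that decay exponentially over $1/\gamma$ blocks. Let $\beta_c$ be the static critical inverse temperature of the corresponding mean-field model. For every polynomial mixture, every $\beta<\beta_c$, every sufficiently small fixed $\gamma$ and every fixed $L$, we give an algorithm that runs in time polynomial in $N=nL$ and samples the Gibbs measure with vanishing expected total variation error. This range of $\beta$ includes the shattered phase of the mean-field model, where sampling that model is believed to be hard. For $\beta>\beta_c$, long chains are no longer in their high-temperature phase. Lee and Wu reached the static threshold for the continuous random energy model with concave covariance, whose input has exponential size. Our result does so for a spin glass with polynomially many couplings. It follows from a general criterion for total variation sampling in convex multi-species models, which we verify for the chain through an approximate conservation law.

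## 1 Introduction

A mean-field spin glass with a discontinuous transition has two critical points. Its free energy agrees with the annealed free energy up to the static threshold $\beta_c$. At a smaller dynamical threshold $\beta_d$, the Gibbs measure is expected to shatter into exponentially many clusters, and sampling is expected to become hard.

Lee and Wu [LW24] showed that the continuous random energy model (CREM) with concave covariance has no such gap: it can be sampled in total variation (TV) distance in polynomial time for all $\beta<\beta_c$. They hoped that the CREM would help in understanding more complex spin glasses. However, the CREM has exponentially many independent parameters, and its analysis rests on the independence of disjoint subtrees. We ask whether the phenomenon survives when the Hamiltonian is a random polynomial of bounded degree. We show that it does, provided that the model keeps the causal structure of the CREM.

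### 1.1 The $p$-spin chain

Divide $N=nL$ spins into $L$ consecutive blocks of size $n$, and let $a(i)$ be the block of spin $i$. For $u\in\mathbb R^N$, let $u_a$ be its restriction to block $a$. The overlap $R(u,u')\in\mathbb R^L$ has entries $R_a(u,u')=u_a\cdot u'_a/n$.

**Definition 1.1.** Let
$$\Xi(q)=\sum_{p=2}^{\bar p}\ \sum_{a_1,\dots,a_p}\Xi_{a_1\dots a_p}\,q_{a_1}\cdots q_{a_p}$$
be a polynomial on $\mathbb R^L$ with nonnegative symmetric coefficients. For a tuple $I=(i_1,\dots,i_p)$, put $V_I=n^{1-p}\Xi_{a(i_1)\dots a(i_p)}$ and $\sigma_I=\sigma_{i_1}\cdots\sigma_{i_p}$. The **block spin glass** with covariance function $\Xi$ is
$$H(\sigma)=\sum_I\sqrt{V_I}\,g_I\sigma_I,\qquad Z=\sum_{\sigma\in\{\pm1\}^N}e^{H(\sigma)},\qquad \mu(\sigma)=\frac{e^{H(\sigma)}}Z .$$
Here $I$ runs over tuples of distinct indices, and the $g_I$ are independent standard Gaussians. We write $V=\sum_IV_I$, so that $\mathbb EZ=2^Ne^{V/2}$, and $\widehat Z=Z/(2^Ne^{V/2})$.

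**Definition 1.2.** Fix a nonzero mixture $\xi(r)=\sum_{p=2}^{\bar p}c_p^2r^p$, an inverse temperature $\beta$, and $\gamma\in(0,1]$. The **$p$-spin chain** is the block spin glass with
$$\Xi(q)=\beta^2\sum_{a=1}^L\xi(r_a),\qquad r_a=\gamma\sum_{b\le a}(1-\gamma)^{a-b}q_b .$$

This is a block version of the Kac $p$-spin glass [FT04], with an exponential kernel and free ends. As in the CREM, the energy is distributed as a sum of independent increments, the $a$th of which depends only on the first $a$ blocks. In the CREM, the increments of two configurations become independent as soon as the configurations differ. Here they decorrelate gradually.

The case $L=\gamma=1$ is the mean-field model. We define $\beta_c$ as the supremum of the $\beta$ for which $N^{-1}\mathbb E\ln\widehat Z\to0$ in that model.

### 1.2 Main results

Running times count operations on real numbers. We write $\mu^{\rm alg}$ for the law of the output given the couplings $g$.

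**Theorem 1.3.** *Fix $\xi$ and $\beta<\beta_c$. There is $\gamma_0>0$ such that the following holds for the $p$-spin chain with any $\gamma\le\gamma_0$ and any $L\ge1$. For all $n\ge n_0$ and all integers $M\ge2$, Algorithm 1 takes time $CM^2N^{\bar p+4}$, and for every $k$,*
$$\mathbb E\operatorname{TV}(\mu^{\rm alg},\mu)\le C_k(\ln M)^{-k}.\tag{1}$$
*The constants $n_0,C,C_k$ may depend on $\xi,\beta,\gamma,L$, but not on $n$ or $M$.*

Taking $M=N$ gives vanishing error in polynomial time. The threshold $\beta_c$ is the end of the high-temperature phase for long chains, in the following sense.

**Proposition 1.4.** *If $\beta>\beta_c$ and $\gamma L$ is large enough in terms of $\xi$ and $\beta$, then the chain has $\limsup_{n\to\infty}N^{-1}\mathbb E\ln\widehat Z<0$.*

Theorem 1.3 is a case of a general criterion. With $\eta$ a standard Gaussian, let
$$\Gamma(s)=\mathbb E\tanh(s+\sqrt s\,\eta).$$
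A **prefix profile** is a vector $\theta=(1,\dots,1,\theta_{a_0},0,\dots,0)\in[0,1]^L$. It records the fraction of each block that has been sampled. Define $T:[0,1]^L\to[0,1]^L$ by
$$T(q)_a=\theta_a+(1-\theta_a)\,\Gamma(\partial_a\Xi(q)).$$

**Assumption 1.5.** The function $\Xi$ is convex on $[0,1]^L$. For every prefix profile and every $\lambda\in[0,1]$, the map $T$ built from $\lambda\Xi$ has exactly one fixed point, and its Jacobian there has spectral radius less than 1.

**Theorem 1.6.** *The conclusion of Theorem 1.3 holds for every block spin glass satisfying Assumption 1.5, with constants depending on $\Xi$.*

**Theorem 1.7.** *For $\beta<\beta_c$ there is $\gamma_0>0$ such that the $p$-spin chain satisfies Assumption 1.5 for all $\gamma\le\gamma_0$ and all $L$.*

Together these give Theorem 1.3.

**Remark 1.8.** The dynamical threshold $\beta_d$ is the infimum of the $\beta$ for which $q=\Gamma(\beta^2\xi'(q))$ has a nonzero solution. The mean-field model therefore violates Assumption 1.5 for all $\beta>\beta_d$. For $\xi(r)=r^p$ with $p$ large, $\beta_d$ is of order $\sqrt{(\ln p)/p}$, while $\beta_c$ tends to $\sqrt{2\ln2}$.

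We now describe the algorithm. For a given prefix profile, let $q^*$ be the fixed point of $T$, and set
$$s^*=\nabla\Xi(q^*),\quad K=\nabla^2\Xi(q^*),\quad J_{ab}=(1-\theta_a)\Gamma'(s_a^*)K_{ab},\quad \zeta=K(\mathbf 1-q^*).$$
Thus $J$ is the Jacobian of $T$, and $\zeta$ is the Onsager coefficient. These quantities and the values of $\Gamma$ do not depend on the disorder, and we regard them as given. The auxiliary Gaussians used below form the **seed**, which is drawn once and reused in every trial.

> **Algorithm 1: Sequential sampler with rejection**
>
> **Input:** couplings $g$ and an integer $M$.
>
> Perform at most $M^2$ trials of the following form.
>
> 1. For $i=1,\dots,N$:
>    - Form $g'$ from $g$ by replacing each $g_I$ with $i\in I$ by an independent standard Gaussian.
>    - Run Algorithm 2 on $g'$ and $(\sigma_1,\dots,\sigma_{i-1})$ to obtain $\widehat m$.
>    - Compute $\widehat y_i=\partial_iH(\widehat m)$ with the true couplings.
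>    - Draw $\sigma_i\in\{\pm1\}$ with probability $e^{\sigma_i\widehat y_i}/(2\cosh\widehat y_i)$.
> 2. Let $\widehat\mu(\sigma)$ be the product of these $N$ probabilities. Output $\sigma$ and stop with probability $\min\{1,\ e^{H(\sigma)}/(M2^Ne^{V/2}\widehat\mu(\sigma))\}$.
>
> If every trial is rejected, output an arbitrary configuration.

> **Algorithm 2: Estimator of the conditional mean**
>
> **Input:** couplings and a prefix $x_1,\dots,x_t$. The constants $\delta,\varepsilon,A$ are chosen in Lemma 4.2.
>
> 1. Let $\widetilde H$ be $H$ plus the terms $\sqrt{V_I}g_I\sigma_I$ for tuples with a repeated index, with independent standard Gaussians $g_I$.
> 2. Start from $q^0=0$ and $u^0=y^0=0$. Write $s^k=\nabla\Xi(q^k)$, and let $\Pi_k$ be the orthogonal projection onto the span of the $u_a^j$ with $j\le k$, $a\le L$. At step $k\ge1$, call block $a$ *active* if $T(q^{k-1})_a\ge q_a^{k-1}+\delta$. While some block is active:
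>    - Put $z_i=x_i$ for $i\le t$ and $z_i=\tanh y_i^{k-1}$ for $i>t$.
>    - On each active block, set $q_a^k=T(q^{k-1})_a$. Let $u_a^k-u_a^{k-1}$ be $(\Pi_{k-1}^\perp z)_a$, rescaled to squared length $n(q_a^k-q_a^{k-1})$. If that vector vanishes, use any direction in the block annihilated by $\Pi_{k-1}$. Leave the other blocks unchanged.
>    - Set $y^k=y^{k-1}+\Pi_k^\perp\big(\nabla\widetilde H(u^k)-\nabla\widetilde H(u^{k-1})\big)+(s^k-s^{k-1})u^k$, where the last product is taken blockwise.
> 3. Let $u,\Pi,\bar q$ be the final values of $u^k,\Pi_k,q^k$. On
> $$\mathcal D=\{z\in[-1,1]^N:\ z_i=x_i\text{ for }i\le t,\ |z-u|\le\varepsilon\sqrt n\},$$
> run $CN^2\ln N$ steps of the ellipsoid method to maximize
> $$\Phi(z)=\widetilde H(z)+\sum_{i>t}\Big(\mathsf h(z_i)-\tfrac12\zeta_{a(i)}z_i^2\Big)-\tfrac A2|\Pi(z-u)|^2 .$$
> Here $\mathsf h(z)$ is the entropy of a spin with mean $z$.
>
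> **Output:** the best feasible point found, or $0$ if there is none.

The main estimate is that Algorithm 2 finds the conditional mean up to a Euclidean error of order one. Each $\widehat y_i$ is then accurate to order $N^{-1/2}$, so the log-likelihood ratio between $\mu$ and $\widehat\mu$ stays bounded as $N$ grows. Rejection removes what is left.

### 1.3 Background and related works

Addario-Berry and Maillard [ABM20] raised the sampling problem for the CREM. Ho and Maillard [HM22] and Ho [Ho23] obtained $o(N)$ error in Kullback–Leibler divergence, and Lee and Wu [LW24] obtained TV guarantees. We follow the outline of their sequential sampler: estimate each conditional probability, and control the tilt of the disorder caused by the earlier choices. Their lookahead of logarithmic depth is not available here, because a prefix puts a field of order one on a positive fraction of the spins.

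For mean-field Ising models, El Alaoui, Montanari and Sellke [EMS22, EMS23] gave samplers in Wasserstein distance, and Celentano [Cel24] extended their Sherrington–Kirkpatrick (SK) result to all $\beta<1$. Huang, Montanari and Pham [HMP24] obtained TV guarantees for spherical models. For the SK model, Davies, Lee, Sandhu and Shi [DLSS26] obtained vanishing TV error for $\beta<1/2$, and Lee, Sandhu and Shi [LSS26] reached $\beta<1$; see also [DHMR26, Li26]. Theorem 1.6 recovers this last conclusion, since $T'\le\beta^2$ for the SK model.

The SK model has no shattered phase. For the Ising pure $p$-spin model with large $p$, El Alaoui [ElA24] proved shattering in essentially the whole predicted range, together with an obstruction to stable algorithms. To our knowledge, no earlier polynomial-time TV sampler covers $(\beta_d,\beta_c)$ for a $p$-spin glass, coupled or not.

The idea that spatial coupling moves an algorithmic threshold to the static one comes from coding theory [KRU11]. Hassani, Macris and Urbanke [HMU11] observed, using the cavity method, that the dynamical threshold of coupled constraint satisfaction problems moves to the condensation threshold. Aref, Macris and Vuffray [AMV15] found numerically that guided decimation on coupled codes approaches the rate–distortion limit. The prediction that decimation works when no first-order transition occurs along the way goes back to [RS09]; see also [GDKZ24]. Theorem 1.6 is a rigorous form of it.

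Several parts of our proof adapt known methods:

- Estimating a conditional mean by message passing, followed by local optimization of a Thouless–Anderson–Palmer (TAP) functional in a planted model, is from [EMS22]. A final rejection step appears in [DLSS26].
- Lemma 3.1 combines Bolthausen's conditioning [Bol14] with the orthogonal increments of [Sub21, Mon19].
- Lemma 3.3 follows the approach of [EK18, EKJ20].
- Lemmas 3.4, 4.1 and 5.2 adapt arguments from [Tal11, Chapters 1–2].
- The use of the Sudakov–Fernique inequality after message passing is from [Cel24].

### 1.4 Notation

We use $|\cdot|$ for the Euclidean norm. We write $X=O_*(\epsilon_n)$ if $\|X\|_{L^k}\le C_k\epsilon_n$ for every finite $k$, uniformly in $n$, the prefix length and any spin index. An inequality $X\le c+O_*(\epsilon_n)$ means $(X-c)_+=O_*(\epsilon_n)$.

For $\mathsf m=\tanh(s+\sqrt s\,\eta)$, we use the standard facts that $\Gamma(s)=\mathbb E\,\mathsf m^2$, that $\Gamma'(s)=\mathbb E(1-\mathsf m^2)^2\in(0,1]$, and that $\Gamma''$ is bounded. Put
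$$\Lambda(s)=\int_0^s\Gamma=2\,\mathbb E\ln\cosh(s+\sqrt s\,\eta)-s,\qquad \Lambda^*(q)=\sup_{s\ge0}\,(qs-\Lambda(s)).$$
Then $\Lambda^*(q)\ge q^2/2$, and $\Lambda^*(q)\sim q^2/2$ as $q\to0$.

Let $\mathcal C(u,u')=\sum_IV_Iu_Iu_I'$ be the covariance of $H$. Tuples with a repeated index have total weight $O(1)$, so $\mathcal C=n\Xi(R)+O(1)$ on $[-1,1]^N$. For $x\in\{\pm1\}^N$ and $|u|\le\sqrt N$ we also have
$$\big\|\nabla_u^j\big(\mathcal C(x,u)-n\Xi(R(x,u))\big)\big\|_{\rm op}=O(n^{(1-j)/2}),\tag{2}$$
because the degree-$p$ coefficient tensor of this difference has Frobenius norm $O(n^{(1-p)/2})$.

### 1.5 Structure of the paper

Section 2 proves Theorem 1.7. Section 3 proves concentration of the overlap given a prefix, as well as Proposition 1.4. Section 4 bounds the error of Algorithm 2. Section 5 completes the proof of Theorem 1.6.

## 2 Fixed points along the chain

We first express the condition $\beta<\beta_c$ in a usable form.

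**Lemma 2.1.** *If $\beta<\beta_c$, there is $\kappa<1$ with $\beta^2\xi\le\kappa\Lambda^*$ on $[0,1]$.*

*Proof.* Choose $\beta'>\beta$ at which the limiting quenched and annealed free energies of the mean-field model agree, and let $f=\beta'^2\xi$. By the Parisi formula [Tal06, Pan14], the point mass at $0$ minimizes the Parisi functional. By [JT17, Proposition 1.1], this is equivalent to
$$\int_0^qf''(r)\big(\Gamma(f'(r))-r\big)\,dr\le0\qquad\text{for all }q\in[0,1].$$
The integral equals $\Lambda(f'(q))-qf'(q)+f(q)$. Hence $f\le\Lambda^*$, and we take $\kappa=(\beta/\beta')^2$. ∎

For the rest of this section let $f=\lambda\beta^2\xi$ with $\lambda\in[0,1]$. Constants depend only on $\xi$ and $\beta$, and $\gamma$ is sufficiently small. Let $q$ be any fixed point of $T$, for a prefix profile with front block $a_0$, and let $s=\nabla\Xi(q)$. Then
$$r_a=(1-\gamma)r_{a-1}+\gamma q_a,\qquad s_a=(1-\gamma)s_{a+1}+\gamma f'(r_a),\tag{3}$$
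with $r_0=s_{L+1}=0$ and $q_a=\Gamma(s_a)$ for $a>a_0$. We extend the first equation by setting $r_{L+1}=(1-\gamma)r_L$. Write $\Delta r_a=r_a-r_{a+1}$ and $\Delta s_a=s_a-s_{a+1}$.

Beyond the prefix, (3) discretizes a Hamiltonian flow with energy $rs-\Lambda(s)-f(r)$. Near-conservation of this energy prevents the overlap from stalling at a nonzero value.

**Lemma 2.2.** *There is $\alpha>0$ such that $\Gamma(s_{a+1})\le(1-\alpha)r_a$ for $a_0\le a\le L$. Consequently, for these $a$,*
$$\alpha\gamma r_a\le\Delta r_a\le\gamma r_a,\qquad 0\le\Delta s_a\le C\gamma r_a.\tag{4}$$

*Proof.* Choose $\alpha\le1/2$ with $\kappa(1-\alpha)^{-\bar p}<1$. By (3),
$$\Delta r_a=\gamma(r_a-\Gamma(s_{a+1})),\qquad \Delta s_a=\gamma(f'(r_a)-s_{a+1}).$$
If the first claim holds at all indices $\ge a$, then $r$ is nonincreasing from $a$ on. This gives $s_{a+1}\le f'(r_a)\le Cr_a$, and (4) follows at those indices.

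We prove the first claim by backward induction. It is trivial at $L$. Suppose that it holds at all indices $\ge a$, where $a>a_0$. Put
$$E_b=r_bs_{b+1}-\Lambda(s_{b+1})-f(r_b),$$
so that $E_L\le0$. For $b\ge a$, convexity of $f$ and $\Gamma'\le1$ give
$$E_{b-1}-E_b\le\Delta r_{b-1}\,(s_b-f'(r_b))+\Delta s_b\,(r_b-\Gamma(s_b))+\tfrac12(\Delta s_b)^2 .$$
The first two terms cancel, because (3) can be written as
$$(1-\gamma)\Delta r_{b-1}=\gamma(r_b-\Gamma(s_b)),\qquad (1-\gamma)\Delta s_b=\gamma(f'(r_b)-s_b).$$
Summing over $b\ge a$ and using (4), we get $E_{a-1}\le C\gamma r_a^2$.

Next, $q_a=\Gamma(s_a)\le\Gamma(s_{a+1})+C\gamma r_a\le r_a$. By (3) this implies $r_a\le r_{a-1}$. Therefore
$$\Lambda^*(q_a)=q_as_a-\Lambda(s_a)\le E_{a-1}+f(r_{a-1})\le f(r_{a-1})+C\gamma r_{a-1}^2 .$$
If $q_a>(1-\alpha)r_{a-1}$, the right side is at most $(\kappa(1-\alpha)^{-\bar p}+8C\gamma)\Lambda^*(q_a)$. This is a contradiction for small $\gamma$, so the claim holds at $a-1$. ∎

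The differences $(\Delta r,\Delta s)$ nearly solve the linearization of (3), and they are nonnegative. This gives stability.

**Lemma 2.3.** *At every fixed point of $T$, the Jacobian has spectral radius less than 1.*

*Proof.* Lemma 2.1 gives $f''(0)\le\kappa$. If $r_{a_0}=0$, then $r\equiv0$ by (3) and (4), and the row sums of the Jacobian are at most $f''(0)$. So assume $r_a>0$ for $a\ge a_0$.

*Step 1: a Riccati recursion.* Let $\mathcal R(c,w)=(1-\gamma)^2c/(1-\gamma wc)$, and define
$$c_L=\gamma f''(r_L),\qquad c_a=\gamma f''(r_a)+\mathcal R\big(c_{a+1},\Gamma'(s_{a+1})\big)\quad(a_0\le a<L).$$
We claim that $0\le c_a\le C$. We compare with
$$\bar c_a=\frac{\Delta s_a}{\Delta r_a}=\frac{f'(r_a)-s_{a+1}}{r_a-\Gamma(s_{a+1})},$$
which lies in $[0,C]$ by (4). Let $\kappa_1=(1+\kappa)/2$, and choose $r_*>0$ with $f'(r)\le\kappa_1r$ on $[0,r_*]$. Since $\Gamma(s)\le s$, we have $\bar c_a\le\kappa_1$ whenever $r_a\le r_*$.

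Taking differences in (3) gives, for $a_0\le a<L$,
$$\Delta r_{a+1}=(1-\gamma)\Delta r_a+\gamma\bar\Gamma'\Delta s_{a+1},\qquad \Delta s_a=(1-\gamma)\Delta s_{a+1}+\gamma\bar f''\Delta r_a .$$
Here $\bar\Gamma'$ and $\bar f''$ are divided differences, within $C\gamma r_a$ of $\Gamma'(s_{a+1})$ and $f''(r_a)$ respectively. Thus $\bar c_a=\gamma\bar f''+\mathcal R(\bar c_{a+1},\bar\Gamma')$.

Let $e_a=(c_a-\bar c_a)_+$. Then $e_L\le C\gamma$, and as long as $e_{a+1}\le1-\kappa_1$,
$$e_a\le\Big(\frac{1-\gamma}{1-\gamma c_{a+1}}\Big)^2e_{a+1}+C\gamma^2r_a .$$
The factor in front of $e_{a+1}$ is at most $1$ if $r_{a+1}\le r_*$, and at most $1+C\gamma$ otherwise. By (4), the second case occurs at most $C/\gamma$ times, and $\gamma\sum_{a\ge a_0}r_a\le1/\alpha$. Backward induction gives $e_a\le C\gamma\le1-\kappa_1$ throughout, which proves the claim.

*Step 2: no unstable direction.* The Jacobian has nonnegative entries. If its spectral radius were at least 1, it would have a Perron vector $v\ge0$, $v\ne0$, with $v_a=0$ for $a<a_0$ and $v_a\le\Gamma'(s_a)\dot s_a$ for all $a$. Here $\dot r_0=\dot s_{L+1}=0$ and
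$$\dot r_a=(1-\gamma)\dot r_{a-1}+\gamma v_a,\qquad \dot s_a=(1-\gamma)\dot s_{a+1}+\gamma f''(r_a)\dot r_a .$$
The inequality $\dot s_a\le c_a\dot r_a$ holds at $a=L$. Wherever it holds, it implies
$$\big(1-\gamma\Gamma'(s_a)c_a\big)\dot r_a\le(1-\gamma)\dot r_{a-1},\tag{5}$$
and hence $\dot s_{a-1}\le c_{a-1}\dot r_{a-1}$ if $a>a_0$. So (5) holds for all $a\ge a_0$. Since $\dot r_{a_0-1}=0$ and $\gamma c_a<1$, we get $\dot r\equiv0$ and $v=0$, a contradiction. ∎

*Proof of Theorem 1.7.* The function $\Xi$ is convex on $[0,1]^L$ because $\xi$ is convex on $[0,1]$. It remains to prove uniqueness. Extend $T$ to $\mathbb R^L$ by first projecting each coordinate onto $[0,1]$. By Lemma 2.3, near each fixed point the extension is a contraction in a weighted supremum norm. So every zero of $\mathrm{id}-T$ is isolated and has Brouwer degree 1. Since $T$ is bounded, the total degree is 1, and there is exactly one zero. ∎

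## 3 Free energy and overlap concentration

From now on we assume Assumption 1.5, except in Lemma 3.2 and the proof of Proposition 1.4. By uniqueness and compactness, $q^*$ is continuous in $(\lambda,\theta)$. Hence $(I-J)^{-1}=\sum_kJ^k$ is nonnegative and uniformly bounded. All estimates of this section hold for $\lambda\Xi$, uniformly in $\lambda\in[0,1]$, and we suppress $\lambda$ when we can.

### 3.1 The planted model and a first estimator

Under the **planted law** $\mathbb Q$, the configuration $x$ is uniform and $g_I=\sqrt{V_I}x_I+w_I$, with independent standard Gaussians $w_I$. Expectations refer to $\mathbb Q$ until Section 5.2.

Fix a prefix length $t$, with profile $\theta$. Let $\mathscr F_t$ be generated by $g$, the seed and $x_1,\dots,x_t$. By Bayes' rule, the law of $x$ given $\mathscr F_t$ is $\mu$ conditioned on the prefix. We write $\langle\cdot\rangle$ for averages over independent replicas $\sigma^1,\sigma^2,\dots$ from this law, and put $m=\langle\sigma\rangle$ and $R_{ll'}=R(\sigma^l,\sigma^{l'})$. Given $\mathscr F_t$, the planted $x$ behaves as one more replica.

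We have $\widetilde H(u)=W(u)+\mathcal C(x,u)$, where $W$ is a centered Gaussian polynomial, independent of $x$, with covariance exactly $n\Xi(R(u,u'))$. The usual net bound on the injective norm of a Gaussian tensor gives, for $j\le3$,
$$\sup_{|u|\le\sqrt N}\|\nabla^jW(u)\|_{\rm op}\le n^{1-j/2}\big(C+O_*(n^{-1/2})\big),\tag{6}$$
and the same bound holds for $H$ and $\widetilde H$.

Step 2 of Algorithm 2 stops after at most $L/\delta$ rounds. Since $T$ is monotone, $0\le T(\bar q)-\bar q<\delta$ in each coordinate. By uniqueness and compactness, $\bar q\to q^*$ uniformly as $\delta\to0$. Put $\bar s=\nabla\Xi(\bar q)$ and $\bar K=\nabla^2\Xi(\bar q)$.

**Lemma 3.1.** *Fix $\delta>0$. On an enlarged probability space, the following hold.*

1. *$R(u,u)=\bar q$, $\ R(x,u)=\bar q+O_*(n^{-1/2})$ and $|\Pi x-u|=O_*(1)$.*
2. *There is a standard Gaussian vector $\eta$, independent of $x$, such that $Y_i=\bar s_{a(i)}x_i+\sqrt{\bar s_{a(i)}}\,\eta_i$ satisfies $\sum_{i>t}(u_i-\tanh Y_i)^2\le nL\delta+O_*(\sqrt n)$.*
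3. *$\Pi^\perp\nabla^2W(u)\Pi^\perp=\Pi^\perp G\,\Pi^\perp$, where $G$ is a centered symmetric Gaussian matrix, independent of $(x,u,\Pi,Y)$, with*
$$\mathbb E\,(v^\top Gv)(v'^\top Gv')=\frac2n\sum_{a,b}\bar K_{ab}\,(v_a\cdot v_a')(v_b\cdot v_b').\tag{7}$$

*Proof.* By construction, $R(u^j,u^k)=q^{\min(j,k)}$. Condition on $x$. Then $u^k$ is a function of the gradients $\nabla W(u^j)$, $j<k$. Conditioning a Gaussian vector on adaptively chosen linear functionals gives the same law as if they had been fixed in advance. So we may compute covariances with the $u^j$ held fixed.

If $\Pi_kv=0$ and $j,l\le k$, differentiating the covariance of $W$ gives, for every $v'$,
$$\mathbb E\,[\partial_vW(u^l)\,\partial_{v'}W(u^j)]=\sum_as_a^{\min(j,l)}\,v_a\cdot v'_a,\qquad \mathbb E\,[\partial_v^2W(u^k)\,\partial_{v'}W(u^j)]=0 .$$
If also $\Pi_kv'=0$, the covariance of $\partial_v^2W(u^k)$ and $\partial_{v'}^2W(u^k)$ is (7), with $\nabla^2\Xi(q^k)$ in place of $\bar K$. This proves part 3.

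The first identity shows that, given the past, $\Pi_k^\perp(\nabla W(u^k)-\nabla W(u^{k-1}))$ is the projection of a centered Gaussian vector with independent coordinates of variance $s^k_{a(i)}-s^{k-1}_{a(i)}$. Complete it to such a vector by adding independent noise in the range of $\Pi_k$. The added noise has norm $O_*(1)$. The completed vectors are independent of each other and of $x$. Let $B^k$ be the sum of the first $k$ of them, and put $Y^k=s^kx+B^k$.

Define $U^0=0$. On blocks active at step $k$, let $U_i^k=x_i$ for $i\le t$ and $U_i^k=\tanh Y_i^{k-1}$ for $i>t$. On other blocks let $U^k=U^{k-1}$. We have $\tanh Y_i^k=\mathbb E[x_i\mid Y_i^0,\dots,Y_i^k]$, and the coordinates are independent. Hence for $j\le k$,
$$R(U^j,U^k)=q^j+O_*(n^{-1/2}),\qquad R(U^j,x)=q^j+O_*(n^{-1/2}).\tag{8}$$

We show by induction that $|u^k-U^k|$ and $|y^k-Y^k|$ are $O_*(1)$. The nonzero increments $u_a^j-u_a^{j-1}$ are orthogonal, with squared length at least $n\delta$. So for any random vector $z$,
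$$R_a(z,u^j)=q_a^j+O_*(n^{-1/2})\ \text{ for all }j\le k\quad\Longrightarrow\quad|(\Pi_kz)_a-u_a^k|=O_*(1).\tag{9}$$
On a block active at step $k$, the vector $z$ of the algorithm is within $O_*(1)$ of $U^k$. By (8) and (9), $(\Pi_{k-1}^\perp z)_a$ is within $O_*(1)$ of $U_a^k-U_a^{k-1}$. Its length is $\sqrt{n(q_a^k-q_a^{k-1})}+O_*(1)$, so rescaling moves it by $O_*(1)$. Thus $|u^k-U^k|=O_*(1)$.

Now (8) and (9) give $|\Pi_kx-u^k|=O_*(1)$, and (2) gives $|\nabla\mathcal C(x,u^k)-s^kx|=O_*(1)$. Up to an error of norm $O_*(1)$,
$$y^k-y^{k-1}=B^k-B^{k-1}+(s^k-s^{k-1})(\Pi_k^\perp x+u^k)=Y^k-Y^{k-1}.$$
This completes the induction and proves part 1.

For part 2, take $Y=Y^k$ at the last step. The sum of the independent bounded terms $(U_i^k-\tanh Y_i)^2$ over $i>t$ has mean at most $n\sum_a(T(\bar q)-\bar q)_a\le nL\delta$. ∎

### 3.2 Free energy computation

To allow odd $p$, we use Talagrand's positivity principle in the form of [Pan07, Theorem 1]. It states that for each $\epsilon>0$ there is $C_\epsilon$ with the following property. For every $n$ there is a random function $\mathsf g$ on $\{\pm1\}^n$, a mixture of centered Gaussian processes of variance at most $C_\epsilon$, such that for every probability measure $\nu$, two independent samples from the measure proportional to $e^{\mathsf g}\nu$ have overlap at most $-\epsilon$ with probability at most $\epsilon$, on average over $\mathsf g$.

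**Lemma 3.2.** *Let $H_1,H_2$ be centered Gaussian processes on a nonempty set $S\subseteq\{\pm1\}^N$, with covariances $n\Xi_j(R)+O(1)$ for polynomials $\Xi_j$. Let $Z_j=\sum_{\sigma\in S}e^{H_j(\sigma)-n\Xi_j(\mathbf 1)/2}$. Then*
$$\mathbb E\ln Z_1\le\mathbb E\ln Z_2+\frac n2\max_{[0,1]^L}(\Xi_2-\Xi_1)+o(n),$$
*uniformly in $S$ and over polynomials with bounded degree and coefficients.*

*Proof.* Take $H_1,H_2$ independent. Add an independent copy of $\mathsf g$ for each block, which changes both free energies by $O(LC_\epsilon)$. Along the interpolation $\sqrt\tau H_1+\sqrt{1-\tau}H_2$, Gaussian integration by parts shows that the normalized free energy has derivative $\frac n2\mathbb E\langle(\Xi_2-\Xi_1)(R_{12})\rangle_\tau+O(1)$. Apply the positivity principle to the marginal on each block, conditionally on all other randomness. The derivative is then at most $\frac n2\max_{[0,1]^L}(\Xi_2-\Xi_1)+C\epsilon n+O(1)$. Integrate, and let $n\to\infty$ and then $\epsilon\to0$. ∎

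*Proof of Proposition 1.4.* Here the couplings are centered. Put $f=\beta^2\xi$. The mean-field model on $N$ spins has $\Xi_2(q)=Lf(\sum_aq_a/L)$. On $[0,1]^L$ we have $\sum_ar_a\ge\sum_aq_a-1/\gamma$, so Jensen's inequality gives $\Xi_2-\Xi\le f'(1)/\gamma$. By Lemma 3.2, $N^{-1}\mathbb E\ln\widehat Z$ exceeds its mean-field counterpart by at most $f'(1)/(2\gamma L)+o(1)$. The mean-field limit is negative for $\beta>\beta_c$. ∎

We return to the planted model. Let $\widehat Z_t$ be the average of $e^{H(\sigma)-V/2}$ over all $\sigma$ extending the prefix. The I-MMSE identity for the Gaussian channel [GSV05] reads
$$\mathbb E\ln\widehat Z_t=\frac12\int_0^1\mathbb E_\lambda\langle\mathcal C(\sigma^1,\sigma^2)\rangle\,d\lambda,\tag{10}$$
where $\mathbb E_\lambda\langle\cdot\rangle$ refers to the planted model for $\lambda\Xi$.

**Lemma 3.3.** *For each $\epsilon>0$ there are $C,c>0$ with $\mathbb E\langle\mathbb 1\{|R_{12}-q^*|\ge\epsilon\}\rangle\le Ce^{-cn}$.*

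*Proof.* For $q\in[0,1]^L$ and $s=\nabla\Xi(q)$, define
$$\Psi(q)=\tfrac12\Big[\Xi(q)-q\cdot s+\sum_a\big(\theta_as_a+(1-\theta_a)\Lambda(s_a)\big)\Big].$$
The sum over $a$ is convex in $s$, with gradient $T(q)$, and $\Xi$ is convex. Adding the two tangent inequalities gives $\Psi(T(q))\ge\Psi(q)$. Also $T^k(q)\to q^*$, because $T^k(q)$ lies between the monotone sequences $T^k(0)$ and $T^k(\mathbf 1)$. Hence $\Psi(q^*)=\max\Psi$.

*Lower bound.* The posterior mean minimizes the squared error. So, with $u$ from Lemma 3.1 for the model $\lambda\Xi$,
$$\mathbb E_\lambda\langle\mathcal C(\sigma^1,\sigma^2)\rangle=\sum_IV_I\,\mathbb E_\lambda\langle\sigma_I\rangle^2\ge\mathbb E_\lambda[2\mathcal C(x,u)-\mathcal C(u,u)]\ge n\,\Xi(\bar q_\lambda)-O(\sqrt n).$$
By the envelope theorem, $\frac d{d\lambda}\max\Psi_\lambda=\frac12\Xi(q_\lambda^*)$ almost everywhere. Using (10) and letting $\delta\to0$, we obtain
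$$n^{-1}\mathbb E\ln\widehat Z_t\ge\Psi(q^*)-o(1).$$

*Upper bound.* By symmetry take $x=\mathbf 1$. Let $\widehat Z_t(r)$ be the part of $\widehat Z_t$ with $R(x,\sigma)=r$. Put $q_a=|r_a|$ and $s=\nabla\Xi(q)$. On this set the planted term is $n\Xi(r)+O(1)$.

Apply Lemma 3.2 with $\Xi_2(R)=s\cdot R$. By convexity, the maximum there equals $s\cdot q-\Xi(q)$. Then, for $h\in\mathbb R^L$, insert the factor $e^{nh\cdot(R(x,\sigma)-r)}=1$ and drop the constraint on the overlap. This gives $n^{-1}\mathbb E\ln\widehat Z_t(r)\le\mathcal U(r,h)+o(1)$, where
$$\mathcal U(r,h)=\Xi(r)+\tfrac12(s\cdot q-\Xi(q))+\sum_a\Big[h_a(\theta_a-r_a)+(1-\theta_a)\,\mathbb E\ln\cosh(h_a+\sqrt{s_a}\,\eta)-\tfrac{s_a}2\Big].$$

We claim that $\inf_h\mathcal U(r,h)<\Psi(q^*)$ unless $r=q^*$. Let $\iota_a=-1$ if $r_a<0$ and $\iota_a=1$ otherwise. At $h_a=\iota_as_a$,
$$\mathcal U(r,h)=\Psi(q)-(\Xi(q)-\Xi(r))-\sum_a(1-\iota_a)\theta_as_a\le\Psi(q^*).$$
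Suppose that the infimum is not smaller than $\Psi(q^*)$. Then $\Xi(r)=\Xi(q)$, and $\theta_as_a=0$ whenever $r_a<0$. Moreover this $h$ is a critical point, so $r_a=\theta_a+\iota_a(1-\theta_a)\Gamma(s_a)$. Thus $r_a<0$ forces $s_a>0$, and hence $\theta_a=0$. It follows that $q=T(q)$, that is, $q=q^*$.

To fix the signs, we show by induction on $k$ that $T^k(0)_a>0$ implies $r_a>0$. Note that $r_a\neq0$, since $|r_a|=q_a^*\ge T^k(0)_a$. If $\theta_a>0$, we are done. Otherwise $\partial_a\Xi(T^{k-1}(0))>0$. So some monomial of $\Xi$ is $q_a$ times variables that are positive at $T^{k-1}(0)$, and hence at $r$. Since $\Xi(r)=\Xi(q)$, every monomial is nonnegative at $r$, which gives $r_a>0$. As $T^k(0)\to q^*$, the claim follows.

By continuity and compactness, $\mathbb E\ln\widehat Z_t(r)\le\mathbb E\ln\widehat Z_t-cn$ for large $n$, uniformly over $|r-q^*|\ge\epsilon$. Both logarithms are $\sqrt V$-Lipschitz in $w$, and there are at most $(n+1)^L$ values of $r$. Gaussian concentration proves the bound for $R(x,\sigma^1)$, which has the same law as $R_{12}$. ∎

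### 3.3 Fluctuation of the overlap

Fix a spin $i>t$, in block $a$. Let $g^{(i)}$ be the vector of couplings $g_I$ with $i\in I$. Write
$$H(\sigma)=H^-(\sigma)+\sigma_ih(\sigma),\qquad h(u)=\partial_iH(u)=g^{(i)}\cdot\phi(u).$$
Neither $H^-$ nor $\phi$ depends on coordinate $i$, and $|\phi|$ is constant on $\{\pm1\}^N$. For vectors with bounded entries,
$$\phi(u)\cdot\phi(u')=\partial_a\Xi(R(u,u'))+O(1/n),\qquad|\phi(u)-\phi(u')|\le C|u-u'|/\sqrt n.\tag{11}$$

Let $\langle\cdot\rangle_-$ be the Gibbs average for $H^-$ given the prefix, and let $m^-=\langle\sigma\rangle_-$. Let $\mathbb Q_i$ be the law on $\mathscr F_t$ obtained by replacing $g^{(i)}$ with an independent standard Gaussian vector. On $\mathscr F_t$,
$$\frac{d\mathbb Q}{d\mathbb Q_i}=e^{-|\phi|^2/2}\langle\cosh h(\sigma)\rangle_- .\tag{12}$$
This density is bounded below and has bounded moments of all orders. So for $\mathscr F_t$-measurable variables, $O_*$ means the same under $\mathbb Q$ and under $\mathbb Q_i$.

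**Lemma 3.4.** *We have $R_{12}-q^*=O_*(n^{-1/2})$. The same holds for replicas drawn from $\langle\cdot\rangle_-$.*

*Proof.* *Step 1: interpolation.* For $\tau\in[0,1]$, let $\mathcal E_\tau(\sigma)$ be
$$\exp\Big(\sigma_i\big(\sqrt\tau\,h(\sigma)+\sqrt{(1-\tau)s_a^*}\,\eta\big)\Big)$$
divided by its mean under $\mathbb Q_i$ and an independent $\eta$. For a function $F$ of $j$ replicas, put
$$\nu_\tau(F)=\mathbb E_{\mathbb Q_i,\eta}\frac{\langle F\prod_{l\le j}\mathcal E_\tau(\sigma^l)\rangle_-}{\langle\mathcal E_\tau\rangle_-^{\,j-1}} .$$
By (12), $\nu_1=\mathbb E\langle\cdot\rangle$. Under $\nu_0$, the spins $\epsilon_l=\sigma_i^l$ are independent of all other coordinates. They are conditionally i.i.d., with a mean whose even moments are $\pi_{2j}=\mathbb E\tanh^{2j}(s_a^*+\sqrt{s_a^*}\,\eta)$. In particular $\pi_2=\Gamma(s_a^*)$ and $1-2\pi_2+\pi_4=\Gamma'(s_a^*)$.

Let $d_{ll'}=\phi(\sigma^l)\cdot\phi(\sigma^{l'})-s_a^*$. By (11),
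$$d_{ll'}=\big(K(R_{ll'}-q^*)\big)_a+O\big(|R_{ll'}-q^*|^2+1/n\big).\tag{13}$$
With $D_{ll'}=\epsilon_l\epsilon_{l'}d_{ll'}$, Gaussian integration by parts gives
$$\nu_\tau'(F)=\nu_\tau\Big(F\Big[\sum_{l<l'\le j}D_{ll'}-(j-1)\sum_{l\le j}D_{l,j+1}+\binom j2D_{j+1,j+2}\Big]\Big).\tag{14}$$
The diagonal terms are cancelled by the normalization of $\mathcal E_\tau$. Since $d_{ll'}$ is bounded, $\nu_\tau(F)\le C\nu_1(F)$ for $F\ge0$. In particular, the second assertion of the lemma follows from the first.

*Step 2: three statistics.* Consider the vectors
$$X_1=R_{13}-R_{14}-R_{23}+R_{24},\qquad X_2=R_{13}-R_{23},\qquad X_3=R_{12}-q^* .$$
The entry $X_{j,a}$ is $1/n$ times the sum of $F_j$ over the $(1-\theta_a)n$ unrevealed spins of block $a$, where
$$F_1=(\epsilon_1-\epsilon_2)(\epsilon_3-\epsilon_4),\qquad F_2=(\epsilon_1-\epsilon_2)\epsilon_3,\qquad F_3=\epsilon_1\epsilon_2-\pi_2 .$$
Let $F$ depend on the same replicas as $F_j$, but not on coordinate $i$. Then $\nu_0(F_jF)=0$, and (14) gives $\nu_0'(F_jF)=\nu_0(S_jF)$, with
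$$\begin{aligned}
S_1&=\Gamma'(s_a^*)\,(d_{13}-d_{14}-d_{23}+d_{24}),\\
S_2&=(1-\pi_2)(d_{13}-d_{23})-2(\pi_2-\pi_4)(d_{14}-d_{24}),\\
S_3&=(1-\pi_2^2)\,d_{12}-(\pi_2-\pi_2^2)(d_{13}+d_{23})+(\pi_4-\pi_2^2)\,d_{34}.
\end{aligned}$$

This system is triangular. The expression $S_2$ equals $(1-3\pi_2+2\pi_4)(d_{13}-d_{23})$ plus a bounded multiple of $d_{13}-d_{14}-d_{23}+d_{24}$. The expression $S_3$ equals $\Gamma'(s_a^*)d_{12}$ plus a bounded combination of relabeled copies of $d_{13}-d_{23}$.

Moreover, $0\le1-3\pi_2+2\pi_4\le\Gamma'(s_a^*)$. The upper bound is $\pi_4\le\pi_2$. For the lower bound, a Gaussian shift with $s=s_a^*$ gives
$$1-3\pi_2+2\pi_4=e^{-s/2}\,\mathbb E\,(\operatorname{sech}\cdot\tanh)'(\sqrt s\,\eta),$$
which is nonnegative by integration by parts.

*Step 3: moments.* Fix an even $k$, and write $\|\cdot\|$ for the $L^k(\nu_1)$ norm. Put $X_0=0$ and $\varrho=\big\||X_3|^2\big\|+n^{-1/2}$. We claim that
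$$\|X_{j,a}\|\le\sum_bJ_{ab}\|X_{j,b}\|+C\big(\|X_{j-1}\|+\varrho\big).\tag{15}$$
We may assume $\|X_{j,a}\|\ge n^{-1/2}$. By symmetry among the unrevealed spins of the block,
$$\|X_{j,a}\|^k=(1-\theta_a)\,\nu_1(F_jX_{j,a}^{k-1}).$$
Replace $X_{j,a}^{k-1}$ by $F=(X_{j,a}-F_j/n)^{k-1}$, which does not depend on coordinate $i$. The cost is at most $Cn^{-1}\|X_{j,a}\|^{k-2}\le C\varrho\|X_{j,a}\|^{k-1}$.

Now expand $\nu_\tau(F_jF)$ to second order and $\nu_\tau(S_jF)$ to first order in $\tau$. Each remainder contains two factors $d_{ll'}$. Hölder's inequality and $\nu_\tau\le C\nu_1$ give
$$\nu_1(F_jF)=\nu_1(S_jF)+O\big(\varrho\|X_{j,a}\|^{k-1}\big)\le\big(\|S_j\|+C\varrho\big)\|X_{j,a}\|^{k-1}.$$
By (13) and Step 2,
$$\|S_j\|\le\Gamma'(s_a^*)\sum_bK_{ab}\|X_{j,b}\|+C(\|X_{j-1}\|+\varrho).$$
This proves (15).

Applying $(I-J)^{-1}$ to (15) for $j=1,2,3$ in turn gives $\|X_3\|\le C\varrho$. By Lemma 3.3, $\varrho\le\epsilon\|X_3\|+C_\epsilon n^{-1/2}$ for every $\epsilon>0$. Taking $\epsilon$ small finishes the proof. ∎

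## 4 Approximation of the conditional mean

We show that the gradient of $\Phi$ at $m$ has norm of order one, and that $\Phi$ is strongly concave on $\mathcal D$.

### 4.1 The TAP equations

**Lemma 4.1.** *For $i>t$ in block $a$, we have $|m-m^-|=O_*(1)$ and*
$$\operatorname{artanh}m_i=h(m^-)+O_*(n^{-1/2})=\partial_iH(m)-\zeta_am_i+O_*(n^{-1/2}).$$

*Proof.* We work under $\mathbb Q_i$, draw replicas from $\langle\cdot\rangle_-$, and abbreviate $g^{(i)}$ to $g$. Put
$$\dot\sigma=\sigma-m^-,\qquad\bar\phi=\langle\phi(\sigma)\rangle_-,\qquad\dot\phi=\phi(\sigma)-\bar\phi,\qquad\psi=D\phi(m^-)\,\dot\sigma .$$
The vectors $\dot\sigma,\dot\phi,\psi$ have mean zero under $\langle\cdot\rangle_-$. Superscripts will indicate replicas.

By Lemma 3.4 and Jensen's inequality, each of $R(\sigma^1,\sigma^2)$, $R(\sigma,m^-)$ and $R(m^-,m^-)$ equals $q^*+O_*(n^{-1/2})$. The first relation in (11) compares polynomials of bounded degree, so it can be differentiated in directions with bounded entries. For example,
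$$\psi\cdot\phi(u)=\sum_b\partial_{ab}\Xi(R(m^-,u))\,R_b(\dot\sigma,u)+O(1/n).$$
It follows that $|\dot\phi|$ and $|\psi|$ are bounded and that, with $c_0=\partial_a\Xi(\mathbf 1)-s_a^*$, each of
$$|\dot\phi|^2-c_0,\quad\psi\cdot\dot\phi-\zeta_a,\quad\dot\phi^1\cdot\dot\phi^2,\quad\psi^1\cdot\dot\phi^2,\quad\psi^1\cdot\psi^2,\quad\dot\sigma^1\cdot\dot\sigma^2/n\tag{16}$$
is $O_*(n^{-1/2})$.

Also $|\bar\phi-\phi(m^-)|^2=O_*(1/n)$. To see this, expand the square using (11), and Taylor expand $\partial_a\Xi$ around $R(m^-,m^-)$. The constant terms cancel, and the linear terms have mean zero.

Let $\mathcal E(\varphi)=e^{g\cdot\varphi-|\varphi|^2/2}$, and put $\mathcal E_\pm=\mathcal E(\pm\dot\phi)$ and $\omega=e^{(|\dot\phi|^2-c_0)/2}=1+O_*(n^{-1/2})$. Given $\sigma_i=\pm1$, the law of the other coordinates under the full Gibbs measure has density $\omega\mathcal E_\pm/Z_\pm$ with respect to $\langle\cdot\rangle_-$. Here $Z_\pm=\langle\omega\mathcal E_\pm\rangle_-$, which is at least $e^{-c_0/2}$ by Jensen's inequality. Furthermore,
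$$\operatorname{artanh}m_i=g\cdot\bar\phi+\tfrac12\ln(Z_+/Z_-).$$

We now use Gaussian hypercontractivity. For $k\ge2$ and $k'=k-1$, the $L^k$ norm of a linear combination of the functions $\mathcal E(\varphi)$, with scalar or vector coefficients, is at most the $L^2$ norm of the same combination of the $\mathcal E(\sqrt{k'}\varphi)$. Also $\mathbb E\,\mathcal E(\varphi)\mathcal E(\varphi')=e^{\varphi\cdot\varphi'}$. With norms taken over $g$ alone and $\mathsf e=\exp(k'\dot\phi^1\cdot\dot\phi^2)$, we obtain from (16)
$$\begin{aligned}
\big\|\langle\mathcal E_\pm\rangle_--1\big\|_k^2&\le\big\langle\mathsf e-1-k'\dot\phi^1\cdot\dot\phi^2\big\rangle_-=O_*(1/n),\\
\big\|\langle\dot\sigma\,\omega\mathcal E_\pm\rangle_-\big\|_k^2&\le\big\langle\dot\sigma^1\cdot\dot\sigma^2\,(\omega^1\omega^2\mathsf e-1)\big\rangle_-=O_*(1),\\
\big\|\langle(g\cdot\psi\mp\psi\cdot\dot\phi)\mathcal E_\pm\rangle_-\big\|_k^2&\le\big\langle k'\psi^1\cdot\psi^2(\mathsf e-1)+k'^2(\psi^1\cdot\dot\phi^2)(\dot\phi^1\cdot\psi^2)\,\mathsf e\big\rangle_-=O_*(1/n).
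\end{aligned}$$
In each line we subtracted a term of mean zero. In the last line we used that $(g\cdot\psi\mp\psi\cdot\dot\phi)\mathcal E_\pm$ is the derivative of $\mathcal E(\pm\dot\phi+z\psi)$ at $z=0$.

The first line gives $Z_\pm=1+O_*(n^{-1/2})$, and so $\operatorname{artanh}m_i=h(m^-)+O_*(n^{-1/2})$. The second gives $|m-m^-|=O_*(1)$. The third shows that the conditional mean of $g\cdot\psi$ given $\sigma_i=\pm1$ is $\pm\zeta_a+O_*(n^{-1/2})$. Therefore
$$\nabla h(m^-)\cdot(m-m^-)=\langle g\cdot\psi\rangle=\zeta_am_i+O_*(n^{-1/2}).$$
By (6), $\sup\|\nabla^2h\|_{\rm op}=O_*(n^{-1/2})$. Taylor's theorem now gives $h(m)=h(m^-)+\zeta_am_i+O_*(n^{-1/2})$. ∎

### 4.2 Local concavity

The Hessian of $\widetilde H$ at $u$ differs from a fresh Gaussian matrix in two low-rank parts. One involves the range of $\Pi$, and the penalty in $\Phi$ controls it. The other comes from the planted vector $x$. It is harmless because no direction computed from the data correlates with $x-u$.

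**Lemma 4.2.** *For suitable constants $\delta,\varepsilon,A$, the output of Algorithm 2 satisfies $|\widehat m-m|=O_*(1)$.*

*Proof.* In Steps 1 and 2, the constants $C$ do not depend on $\delta,\varepsilon,A$. Given $\varepsilon\le1$, choose $\delta$ so that $L\delta+\sum_a|q_a^*-\bar q_a|\le\varepsilon^2/8$. Since $x$ behaves as a replica, Lemmas 3.1 and 3.4 give
$$R(\sigma^1-u,\sigma^2-u)=q^*-\bar q+O_*(n^{-1/2}).\tag{17}$$
Below, $v$ ranges over unit vectors supported on $\{i>t\}$, and $z$ ranges over points of $\mathcal D$ with $\chi_i:=1-z_i^2>0$ for $i>t$. Put $\rho_a=|v_a|^2$ and
$$\mathcal Q(z,v)=\sum_{i>t}\big(\zeta_{a(i)}+1/\chi_i\big)v_i^2 .$$

*Step 1: the Gaussian part.* Condition on $(x,u,\Pi,Y)$. With independent standard Gaussians $\eta_{ib}$, let
$$\ell_i(v)=n^{-1/2}\sum_b\sqrt{\bar K_{a(i)b}}\;|v_b|\,\eta_{ib}.$$
The process $2\sum_i\ell_i(v)v_i$ has larger increments than $v^\top Gv$. Indeed, put $\mathsf p_a=|v_a||v_a'|$ and $\mathsf o_a=v_a\cdot v_a'$. The difference of the increment variances is
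$$\frac2n\sum_{a,b}\bar K_{ab}\Big[\rho_a\rho_b+\rho_a'\rho_b'-2\mathsf p_a\mathsf p_b+2(\mathsf p_a-\mathsf o_a)(\mathsf p_b-\mathsf o_b)\Big]\ge0 .$$
The Sudakov–Fernique inequality, which allows a common drift, and Gaussian concentration give
$$\sup_{z,v}\,[v^\top Gv-\mathcal Q]\le\mathbb E_\eta\sup_{z,v}\Big[2\sum_i\ell_iv_i-\mathcal Q\Big]+O_*(n^{-1/2}).$$

Let $e=(I-J^\top)^{-1}\mathbf 1$, and let $\tau>0$ satisfy $\tau e_a\le1/2$ for all $a$. Completing the square with the coefficient $1/\chi_i-\tau e_{a(i)}$, we find
$$2\sum_i\ell_iv_i-\mathcal Q\le\sum_{i>t}\ell_i^2\big(\chi_i+\tau e_{a(i)}\chi_i^2+C\tau^2\big)-(\zeta+\tau e)\cdot\rho .$$
By Lemma 3.1(2) and Cauchy–Schwarz, replacing $\chi_i$ by $1-\tanh^2Y_i$ costs at most $C\varepsilon+O_*(n^{-1/2})$, uniformly in $z$ and $v$. The remaining sums are combinations of finitely many averages of independent variables. Up to errors of the same size, the sums over the unrevealed spins of block $a$ are therefore
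$$\sum_i\ell_i^2\chi_i=(K\rho)_a(1-q_a^*),\qquad\sum_i\ell_i^2\chi_i^2=(J\rho)_a .$$
Now $\sum_a(K\rho)_a(1-q_a^*)=\zeta\cdot\rho$ and $e\cdot(I-J)\rho=1$. We conclude that
$$\sup_{z,v}\,[v^\top Gv-\mathcal Q]\le-\tau+C(\tau^2+\varepsilon)+O_*(n^{-1/2}).\tag{18}$$

*Step 2: the remaining parts.* We have $v^\top\nabla^2\Phi(z)v=v^\top\nabla^2\widetilde H(z)v-\mathcal Q-A|\Pi v|^2$. By (6), replacing $\nabla^2\widetilde H(z)$ with $\nabla^2\widetilde H(u)$ costs $C\varepsilon+O_*(n^{-1/2})$.

The matrix $E=\nabla^2W(u)-G$ satisfies $\Pi^\perp E\,\Pi^\perp=0$ and $\|E\|_{\rm op}\le C+O_*(n^{-1/2})$. Hence
$$v^\top Ev\le2\|E\|_{\rm op}|\Pi v|\le\tfrac A2|\Pi v|^2+C/A+O_*(n^{-1/2}).$$
For the planted part, (2) and $|u_a\cdot v_a|\le\sqrt n\,|\Pi v|$ give
$$v^\top\nabla^2\mathcal C(x,u)\,v\le\frac Cn\sum_a\big((x_a-u_a)\cdot v_a\big)^2+C|\Pi v|^2+Cn^{-1/2}.$$
Take $A\ge2C$. Together with (18), these bounds give, uniformly in $z$ and $v$,
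$$v^\top\nabla^2\Phi(z)v\le-\tau+C(\tau^2+\varepsilon+1/A)+\frac Cn\sum_a\big((x_a-u_a)\cdot v_a\big)^2+O_*(n^{-1/2}).\tag{19}$$

The left side is $\mathscr F_t$-measurable. Choose an $\mathscr F_t$-measurable pair $(z,v)$ within $1/n$ of its supremum, and take the conditional expectation of (19). Bounding the operator norm by the Frobenius norm and using (17),
$$\frac1n\big\langle((\sigma_a-u_a)\cdot v_a)^2\big\rangle\le\big\langle R_a(\sigma^1-u,\sigma^2-u)^2\big\rangle^{1/2}\le\varepsilon^2+O_*(n^{-1/2}).$$
Fix $\tau$ small, and then $\varepsilon$ and $1/A$ small. We obtain $\sup_{z,v}v^\top\nabla^2\Phi(z)v\le-\tau/2+O_*(n^{-1/2})$.

*Step 3: the error.* Averaging (17) gives $|m-u|^2\le n\varepsilon^2/8+O_*(\sqrt n)$. So, outside an event of probability $O(n^{-k})$ for every $k$, the following hold:

- $|m-u|\le\varepsilon\sqrt n/2$;
- $\Phi$ is $(\tau/4)$-strongly concave on $\mathcal D$;
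- $|\Phi|\le CN$ on $\mathcal D$.

In this case $\mathcal D$ contains $m$, and it contains a cube of constant side in the unrevealed coordinates. The ellipsoid method therefore finds a point within $1$ of the maximum in $CN^2\ln N$ steps. With the gradient taken in the unrevealed coordinates,
$$-1\le\Phi(\widehat m)-\Phi(m)\le|\nabla\Phi(m)|\,|\widehat m-m|-\frac\tau8|\widehat m-m|^2 .$$

It remains to show that $|\nabla\Phi(m)|=O_*(1)$. This gradient has three parts.

- Since $\mathsf h'=-\operatorname{artanh}$, Lemma 4.1 shows that the terms from $H$, $\mathsf h$ and $\zeta$ together have norm $O_*(1)$.
- The polynomial $\widetilde H-H$ is independent of $m$ and has total weight $O(1)$, so its gradient at $m$ has norm $O_*(1)$.
- The vector $\Pi(m-u)=\mathbb E[\Pi x-u\mid\mathscr F_t]$ has norm $O_*(1)$, by Lemma 3.1(1).

On the exceptional event we use $|\widehat m-m|\le2\sqrt N$. ∎

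## 5 Sequential sampler

### 5.1 The likelihood ratio in the planted model

Given the couplings and the seed, the proposal $\widehat\mu$ of Algorithm 1 is a probability measure on $\{\pm1\}^N$. Put $\mathcal L(\sigma)=\ln(\mu(\sigma)/\widehat\mu(\sigma))$.

**Lemma 5.1.** *Under $\mathbb Q$, we have $\mathcal L(x)=O_*(1)$.*

*Proof.* Consider step $i$ of the sampler, run on the prefix $x_1,\dots,x_{i-1}$. The input to Algorithm 2 has law $\mathbb Q_i$, and replacing $g$ by $g'$ does not change $m^-$. Lemmas 4.1 and 4.2, transferred by (12), give $|\widehat m-m^-|=O_*(1)$.

The true couplings are $g^{(i)}=x_i\phi(x)+w^{(i)}$, and $w^{(i)}$ is independent of $(x,\widehat m,m^-)$. By (11),
$$\widehat y_i-h(m^-)=g^{(i)}\cdot\big(\phi(\widehat m)-\phi(m^-)\big)=O_*(n^{-1/2}).$$
Let $y_i=\operatorname{artanh}\mathbb E[x_i\mid\mathscr F_{i-1}]$. Lemma 4.1 now gives $y_i-\widehat y_i=O_*(n^{-1/2})$.

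By the chain rule,
$$\mathcal L(x)=\sum_i(x_i-\tanh y_i)(y_i-\widehat y_i)+\sum_i\Big[\ln\frac{\cosh\widehat y_i}{\cosh y_i}-(\widehat y_i-y_i)\tanh y_i\Big].$$
The second sum lies between $0$ and $\frac12\sum_i(y_i-\widehat y_i)^2=O_*(1)$. The first is a martingale for $(\mathscr F_i)$, with quadratic variation at most $4\sum_i(y_i-\widehat y_i)^2$. It is $O_*(1)$ by Burkholder's inequality. ∎

### 5.2 Change of measure

Let $\mathbb P$ be the law under which $g$ is standard Gaussian and $x$ is drawn from $\mu$. Then $d\mathbb Q/d\mathbb P=\widehat Z$.

**Lemma 5.2.** *We have $\mathbb E_{\mathbb P}\widehat Z^{-1}\le C$. Consequently, a variable that is $O_*(1)$ under $\mathbb Q$ is also $O_*(1)$ under $\mathbb P$.*

*Proof.* For the empty prefix, $0$ is a fixed point of $T$, so $q^*=0$. Since $\Xi$ has no linear term, Lemma 3.4 gives $\mathbb E_\lambda\langle\mathcal C(\sigma^1,\sigma^2)\rangle\le C$ for all $\lambda\le1$. By (10) and the identity $|\nabla_g\ln\widehat Z|^2=\langle\mathcal C(\sigma^1,\sigma^2)\rangle$,
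$$\mathbb E_{\mathbb Q}\ln\widehat Z\le C,\qquad\mathbb E_{\mathbb Q}|\nabla_g\ln\widehat Z|^2\le C .$$
Also $\mathbb Q(\widehat Z<z)\le z$ for all $z$, so $\mathbb E_{\mathbb Q}|\ln\widehat Z|\le C$. For a large constant $C_1$, the set
$$\mathcal A=\{g:\ |\ln\widehat Z|\le C_1,\ |\nabla_g\ln\widehat Z|\le C_1\}$$
therefore has $\mathbb Q(\mathcal A)\ge1/2$, and hence $\mathbb P(\mathcal A)\ge e^{-C_1}/2$.

The function $\ln\widehat Z$ is convex in $g$, so $\ln\widehat Z(g)\ge-C_1-C_1\operatorname{dist}(g,\mathcal A)$. By Gaussian concentration, $\operatorname{dist}(g,\mathcal A)$ has Gaussian tails under $\mathbb P$, uniformly in $n$. This proves the first claim. The second follows from Cauchy–Schwarz:
$$\mathbb E_{\mathbb P}|X|^k\le(\mathbb E_{\mathbb Q}|X|^{2k})^{1/2}(\mathbb E_{\mathbb P}\widehat Z^{-1})^{1/2}.\qquad∎$$

### 5.3 Rejection sampling

*Proof of Theorem 1.6.* We work under $\mathbb P$. Fix the couplings and the seed. One trial outputs $\sigma$ with probability
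$$\frac{\widehat Z}M\,\min\Big\{\mu(\sigma),\ \frac{M\widehat\mu(\sigma)}{\widehat Z}\Big\}.$$
Let $\epsilon_M=\mu\{\sigma:\widehat Ze^{\mathcal L(\sigma)}>M\}$. The minimum above is at most $\mu(\sigma)$ and has total mass at least $1-\epsilon_M$. So a trial is accepted with probability at least $(1-\epsilon_M)\widehat Z/M$, and an accepted sample is within $\epsilon_M$ of $\mu$ in TV distance. Given the seed, the total error is at most
$$\epsilon_M+\exp\big(-(1-\epsilon_M)M\widehat Z\big).$$

By Lemmas 5.1 and 5.2 and Markov's inequality,
$$\mathbb E\,\epsilon_M\le\mathbb P(\widehat Z>\sqrt M)+\mathbb P\big(\mathcal L(x)>\tfrac12\ln M\big)\le C_k(\ln M)^{-k}.$$
The exponential term has expectation at most
$$\mathbb P(\epsilon_M>\tfrac12)+\mathbb P(\widehat Z<M^{-1/2})+e^{-\sqrt M/2},$$
which obeys the same bound by Lemma 5.2. Averaging over the seed cannot increase the TV distance. This proves (1).

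One evaluation of $\widetilde H$ and its gradient takes $O(N^{\bar p})$ operations. Hence Algorithm 2 takes $O(N^{\bar p+2}\ln N)$ operations, and it is called at most $M^2N$ times. ∎

## 6 Conclusion

On an open chain with a slowly decaying exponential kernel, every polynomial mixed $p$-spin glass in zero field can be sampled in TV distance in polynomial time for all $\beta<\beta_c$. Reaching the static threshold is thus not special to the CREM, and it does not require independent subtrees.

The theorem has three limitations. It concerns the chain, and it gives no sampler for the shattered mean-field model. The number of blocks is fixed as $n$ grows. Finally, the error proved in polynomial time is smaller than every power of $1/\ln N$, whereas [LW24] obtains polynomially small error for the CREM. It would be interesting to replace the single rejection step by the backtracking Markov chain of [LW24], with the aim of allowing polynomially many blocks and polynomially small error. We also leave open the complexity of TV sampling for the chain when $\beta>\beta_c$, and for the chain closed into a ring when $\beta_d<\beta<\beta_c$.
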